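# Near-Optimal Data Reuse for Bounded-Memory Analysts with Recursive Holdout Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who carries $K$ bits from one statistical query to the next can be answered to accuracy $\varepsilon$ with about $K/\varepsilon^2$ samples, by a union bound. We show that this classical bound is not tight. We introduce Recursive Holdout Correction (RHC), a deterministic mechanism that reweights each of logarithmically many holdout sets to agree with the next one. Over any domain, RHC answers $T$ queries with $(K/\varepsilon+1/\varepsilon^2)\operatorname{polylog}(T/\varepsilon)$ samples. A lower bound matches this up to logarithms when $T\ge K^2$. The two bounds settle the optimal rate for progressive analysts, which Zrnic and Hardt left open. We also show that giving gradient descent accurate gradients in dimension $d\le T$ takes $\widetilde\Theta(d/\varepsilon+1/\varepsilon^2)$ samples under first-order access.

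## 1. Introduction

Iterative learning procedures consult one data set many times, and each request depends on the earlier replies. Empirical averages can then drift far from their population values. Adaptive data analysis [1] asks how many samples are needed to keep $T$ such replies within $\varepsilon$ of the truth. The general theory lets the analyst remember the whole interaction. A training algorithm, however, usually keeps only its current parameters, no matter how long it runs.

For unrestricted analysts, sample splitting uses $\widetilde O(T/\varepsilon^2)$ samples and differential privacy uses $\widetilde O(\sqrt T/\varepsilon^2)$ [2]. Fingerprinting attacks make polynomial growth in $T$ unavoidable on large domains [3, 4]. Gribelyuk et al. [5] recently took up the dependence on $\varepsilon$, with target rate $\widetilde O(\min\{\sqrt T,\sqrt{\log|\mathcal Z|}\}/\varepsilon+1/\varepsilon^2)$ on a domain $\mathcal Z$. None of these rates benefits from a small analyst memory.

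Limited memory has so far been exploited by counting. The description-length argument [6] gives $O((K+\log T)/\varepsilon^2)$ samples for a $K$-bit state. Zrnic and Hardt [7] apply it to progressive analysts, whose state contracts by a factor $1-1/\kappa$ per round, and obtain error $\widetilde O(\sqrt{\kappa/m})$ from $m$ samples. They ask whether the privacy-type rate $\kappa^{1/4}/\sqrt m$ is attainable, and explain why privacy composition does not deliver it.

Livni [8] asks how many samples are needed to give gradient descent accurate gradients. For $T=\varepsilon^{-2}$ and large dimension, he proves a lower bound of $\widetilde\Omega(\varepsilon^{-2.5})$ under first-order access and post-hoc generalization. In dimension $d$, counting gives $\widetilde O(d/\varepsilon^2)$. The smaller rate $\widetilde O(d/\varepsilon+1/\varepsilon^2)$ is known for the excess risk of convex empirical minimizers [9], but that result does not control gradient estimates.

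We determine the statistical cost of the analyst's memory up to logarithmic factors.

**(i)** We design RHC and prove that it needs only $\widetilde O(K/\varepsilon+1/\varepsilon^2)$ samples. It runs in polynomial time and has no access to the analyst's state or update rule.

**(ii)** We prove a matching lower bound for all mechanisms. As a consequence, the optimal error for progressive analysts over long horizons is $\widetilde\Theta(\kappa/m+1/\sqrt m)$.

**(iii)** We show that $\widetilde O(d/\varepsilon+1/\varepsilon^2)$ samples give gradient descent accurate gradients at every iterate, without convexity or smoothness. For $d\le T$, no oracle with first-order access improves on this by more than logarithmic factors, even on convex losses.

## 2. Problem and Preliminaries

### 2.1. Problem formulation

A mechanism holds $m$ records drawn from an unknown distribution $\mathcal D$ on $\mathcal Z$. In round $t=1,\ldots,T$, an analyst submits a function $q_t$ on $\mathcal Z$, and the mechanism returns $a_t\in\mathbb R$. Write $Pq=\mathbb E_{z\sim\mathcal D}\,q(z)$.

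**Definition 1 (Accuracy).** A mechanism is $(\varepsilon,\delta)$-accurate against a class of analysts if, for every $\mathcal D$ and every analyst in the class,
$$
\Pr\Big[\max_{t\le T}|a_t-Pq_t|\le\varepsilon\Big]\ge1-\delta .
$$

The sample complexity is the least $m$ that permits $(\varepsilon,1/3)$-accuracy on every domain. Tildes hide polylogarithmic factors in the problem parameters, and $\varepsilon_0$ denotes a small absolute constant.

### 2.2. Analysts with a state

As in [7], the analyst evolves according to
$$
q_t=Q_t(h_t),\qquad h_{t+1}=\psi_t(h_t,a_t). \tag{1}
$$
The initial state $h_1$ and the maps $Q_t,\psi_t$ are hidden from the mechanism. They may depend on $\mathcal D$ and on a random seed that is independent of the sample given $\mathcal D$. Computation within a round is unrestricted.

## 3. Proposed Algorithm

Let $T\ge2$ and $\varepsilon\le1/2$, and put
$$
\ell=\lceil\log_2T\rceil,\qquad J=\ell+\lceil\log_2(1/\varepsilon)\rceil .
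$$
RHC splits the sample into holdouts $S_0,\ldots,S_J$, each of size $n$. Let $P_j$ denote the empirical mean over $S_j$.

Level $j$ keeps a correction function $G_j$ and estimates $Pq$ by $P_j[(1+G_j)q]$. Its *epochs* are the consecutive blocks of $2^j$ rounds, so each level $j\ge\ell$ has a single epoch. The parameters are
$$
\begin{gathered}
\gamma=\frac{\varepsilon}{4J},\qquad \bar r^2=\frac{\gamma}{400J^3},\qquad
r_j=\min\{\bar r(1-1/J)^j,\ \gamma2^{J-j}\},\\
A=16J,\qquad M_{\rm s}=16J^2,\qquad M_j=\lceil320J^2r_j^2/\gamma^2\rceil .
\end{gathered} \tag{2}
$$
If $\varepsilon>1/(1600J^2)$, RHC simply returns empirical means. Otherwise it runs Algorithm 1.

**Algorithm 1: RHC.** For $t=1,\ldots,T$:

1. Receive $q_t$. Set $G_j\gets0$ at every level whose epoch begins in round $t$.
2. Repeat the following *step* until the round ends. Compute $v_j=P_j[(1+G_j)q_t]$ for all $j$, and execute the first rule that applies.
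   - *Shrink.* If $P_jG_j^2>(Ar_j)^2$ for some $j<J$, take the largest such $j$. Set $G_i\gets(1-1/J)G_i$ for all $i\le j$.
   - *Correction.* If $|v_j-v_{j+1}|>2\gamma$ for some $j<J$, take the largest such $j$. Set $G_i\gets G_i+\gamma\operatorname{sign}(v_{j+1}-v_j)\,q_t$ for all $i\le j$.
   - *Answer.* Return $a_t=v_0$ and end the round.

The selected $j$ is called the level of the shrink or correction. The algorithm aborts as soon as one level-$j$ epoch contains $M_j$ corrections of level $j$ or $M_{\rm s}$ shrinks of level $j$.

RHC stores $G_j$ only on $S_j$, so it evaluates queries only on the sample. A round costs $\widetilde O(m/\varepsilon)$ arithmetic operations.

The design rests on the following observation. With $K$ bits, the analyst can bias a holdout by $r\approx\sqrt{K/n}$. Within an epoch, this bias is nearly the inner product of the query with a single function of norm $O(r)$, which a few perceptron steps can learn. A correction of such small norm has small variance. It can therefore be evaluated on the same biased holdout with error about $r^2\approx K/n$.

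The resets leave the analyst's state as the only information that the lower levels inherit from earlier epochs. Copying each correction downward preserves the differences between lower levels. Shrinks keep the norms of the corrections from doubling at every level.

Several ingredients have precedents. Mistake-driven updates are used in private multiplicative weights [10], and encoding only the failed checks is used in [6]. Hierarchies of difference estimates appear in robust streaming [11]. Dyadic reuse of randomness against bounded memory goes back to Nisan [12].

## 4. Analysis

We first state the assumptions, then bound the sample size of RHC, and finally show that the bound is nearly optimal.

**Assumption 1 (Statistical queries).** The records are i.i.d., and every query takes values in $[-1,1]$.

**Assumption 2 (Bounded memory).** The analyst follows (1) with $h_t\in\{0,1\}^K$.

### 4.1. Upper bound

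**Theorem 1 (Accuracy of RHC).** *Under Assumptions 1–2, RHC is $(\varepsilon,\delta)$-accurate with*
$$
m=O\Bigg(\underbrace{\frac{J^5K}{\varepsilon}}_{\text{memory}}
+\underbrace{\frac{J^7+J^3\log(1/\delta)}{\varepsilon^2}}_{\text{sampling}}\Bigg),
\qquad J=O(\log(T/\varepsilon)). \tag{3}
$$

**Remark 1 (Gain over counting).** Up to logarithms, (3) improves on $K/\varepsilon^2$ by the factor $\min\{K,1/\varepsilon\}$. In particular, an analyst with $1/\varepsilon$ bits of memory costs no more than a nonadaptive one, again up to logarithms.

**Remark 2 (Deterministic mechanisms).** Once answers are rounded, every analyst satisfies Assumption 2 with $K=O(T\log(1/\varepsilon))$. Thus a deterministic mechanism can serve unrestricted analysts with $\widetilde O(T/\varepsilon+1/\varepsilon^2)$ samples. Nearly linear growth in $T$ is necessary for deterministic mechanisms [13].

### 4.2. Lower bound

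**Theorem 2 (Cost of memory).** *Let $K\ge2$ and $\varepsilon\le\varepsilon_0$. The sample complexity under Assumptions 1–2 is*
$$
\Omega\left(\frac{\min\{K/\log K,\sqrt T\}}{\varepsilon}+\frac1{\varepsilon^2}\right).
$$
*This holds for randomized, computationally unbounded mechanisms that see each query in full.*

The proof adapts the tracing attacks of [3, 4] and accounts for the memory they use.

## 5. Applications

**Progressive analysts.** In the model of [7], the states in (1) lie in a $\Delta$-separated subset of an $\ell_p$ space. They satisfy $h_1=0$, $\psi_t(0,0)=0$, and
$$
\|\psi_t(h,a)-\psi_t(h',a')\|\le(1-1/\kappa)\|h-h'\|+L|a-a'|. \tag{4}
$$
Answers have finite precision. We take them in $\rho\mathbb Z$ for some $\rho\le\varepsilon$.

**Theorem 3 (Progressive analysts).** *For $\varepsilon\le\varepsilon_0$, the sample complexity against progressive analysts is $\widetilde O(\kappa/\varepsilon+1/\varepsilon^2)$, with polylogarithmic dependence on $T$ and $L/\Delta$. If $T\ge\kappa^3$ and $L/\Delta\ge\kappa/\rho$, it is also $\widetilde\Omega(\kappa/\varepsilon+1/\varepsilon^2)$.*

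This answers the question of [7]. Up to logarithms, the rate $\kappa^{1/4}/\sqrt m$ is impossible for $\sqrt\kappa\ll m\ll\kappa^{3/2}$, and RHC beats it for $m\gg\kappa^{3/2}$.

**Gradient descent.** Let $f(w,z)$ be a loss on $\mathbb R^d$ with $\|\nabla f(w,z)\|\le1$, using a fixed subgradient where needed. Gradient descent runs
$$
w_1=0,\qquad w_{t+1}=\Pi(w_t-\eta g_t),
$$
where $\Pi$ projects onto the unit ball. An oracle holding $m$ records supplies $g_t$. It is accurate if, with probability at least $2/3$,
$$
\|g_t-\mathbb E_z\nabla f(w_t,z)\|\le\varepsilon\quad\text{for all }t\le T.
$$
Following [8], it has *first-order access* if it sees only the values and gradients of the sampled losses at the iterates so far.

**Theorem 4 (Accurate gradients).** *Let $\eta\in(0,1]$, $d\ge2$, and $\varepsilon\le\varepsilon_0$. One oracle with first-order access is accurate for every loss and distribution with*
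$$
m=(d/\varepsilon+1/\varepsilon^2)\operatorname{polylog}(dT/\varepsilon).
$$
*Every oracle with first-order access that is accurate for all convex $1$-Lipschitz losses needs*
$$
m=\Omega\big(\min\{d/\log d,\,T\}/\varepsilon+1/\varepsilon^2\big).
$$

**Remark 3 (Stationary points).** The upper bound also holds without projection. Suppose $F=\mathbb E_zf(\cdot,z)$ is $\beta$-smooth, $\nabla F=\mathbb E_z\nabla f$, and $F(0)-\inf F\le F_0$. With $\eta=1/\beta$, each step lowers $F$ by at least $(\|\nabla F(w_t)\|^2-\varepsilon^2)/(2\beta)$. After $\lceil2\beta F_0/\varepsilon^2\rceil$ steps, the iterate with the smallest $\|g_t\|$ is $4\varepsilon$-stationary. The sample size is $\widetilde O(d/\varepsilon+1/\varepsilon^2)$, with only polylogarithmic dependence on $\beta F_0$.

**Conclusions.** Up to logarithms, each bit of analyst memory costs $1/\varepsilon$ samples rather than $1/\varepsilon^2$. We have not optimized the logarithmic factors. For gradient descent, our lower bound assumes first-order access, and our bounds match only for $d\le T$.

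# Proof appendices

## A. Notation

In Appendices A–C we condition on the analyst's seed and assume $\varepsilon\le1/(1600J^2)$, unless stated otherwise. Write $\langle g,g'\rangle=P(gg')$ and $\|g\|^2=Pg^2$. For a finite list $\mathcal Q$ of queries, let
$$
\operatorname{aco}(\mathcal Q)=\Big\{\sum_{q\in\mathcal Q}c_q\,q:\ \sum_q|c_q|\le1\Big\}.
$$
Every function in this set is bounded by one.

### A.1. Parameter relations

The condition on $\varepsilon$ gives $\bar r\ge4\gamma$. Also $(1-1/J)^J\ge1/4$, and $\gamma2^{J-\ell}\ge1/(4J)\ge\bar r$. Hence
$$
\gamma=r_J\le r_j\le\bar r,\qquad
\frac{r_j}2\le r_{j+1}\le\Big(1-\frac1J\Big)r_j,\qquad
r_j\ge\frac{\bar r}4\quad(j<\ell). \tag{A.1}
$$
Substituting into (2) gives
$$
M_{\rm s}\le M_{j+1}\le M_j\le4M_{j+1},\qquad
M_j\le\frac{321J^2r_j^2}{\gamma^2},\qquad \gamma JM_0\le1. \tag{A.2}
$$

### A.2. Epoch lists

We follow a run until it ends or aborts, so the caps $M_j$ and $M_{\rm s}$ are never exceeded. By (A.2), each round has at most $1+2JM_0\le3/\gamma$ steps.

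Fix a level-$j$ epoch and a round $t$ in it that the run reaches. The associated *level-$j$ list* consists of the constant function $1$, the query $q_t$, and all queries used in corrections of level at least $j-1$ during that epoch.

Throughout the epoch, $G_j$ is a combination of these queries with total absolute coefficient at most $\gamma\sum_{i=j}^{J-1}M_i\le1$. It therefore belongs to $\operatorname{aco}$ of the list. The top level always has $G_J=0$.

## B. Concentration bounds

The queries in an epoch can depend on the lower holdouts in a complicated way. The next lemma shows that their dependence on the remaining holdouts has a short description.

**Lemma B.1 (Replay of an epoch).** *Fix $j\in\{0,\ldots,J\}$ and $S_0,\ldots,S_{j-1}$. There is a family of at most*
$$
2^{K\mathbf 1\{j<\ell\}}\exp(O(J^2M_j))
$$
*lists, each of length at most $11JM_j$, that contains every level-$j$ list for every value of $S_j,\ldots,S_J$.*

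*Proof.* For $j=0$, an epoch is one round, and $(t,h_t)$ determines the list. Assume $j\ge1$.

*Step 1: describe the epoch.* Record its first round, the distinguished round $t$, and the analyst's state at its start. For $j\ge\ell$, this state is the fixed $h_1$ and need not be recorded.

Next, log each shrink or correction of level at least $j-1$ in the epoch. An entry gives the step number, the level, and the type: shrink, positive correction, or negative correction.

The epoch contains at most two level-$(j-1)$ epochs and lies inside one epoch of each higher level. By (A.2), the number of entries is at most $16M_j+2JM_j\le10JM_j$. Each entry has at most $9JT/\gamma=e^{O(J)}$ possible values. This gives the stated bounds on the number of descriptions and on the list length.

*Step 2: recover the queries.* At the start of the epoch, $G_0,\ldots,G_{j-1}$ are zero. Simulate these functions, their resets, and the analyst as follows. At a logged step, apply the logged operation. At any other step, apply the rules of Algorithm 1 with the tests restricted to levels at most $j-2$.

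The restricted tests and the answer $v_0$ use only $S_0,\ldots,S_{j-1}$. At an unlogged step, the true run either answers or operates at a level at most $j-2$. In both cases the restricted rules make the same choice. By induction over the steps, the simulation reproduces the true queries, and hence the list.

The family consists of the lists produced by all descriptions, where each simulation is stopped after $3T/\gamma$ steps. ∎

**Lemma B.2 (Variance-sensitive concentration).** *Suppose*
$$
n\ge C\left(\frac{J^4K}{\varepsilon}+\frac{J^6+J^2\log(1/\delta)}{\varepsilon^2}\right) \tag{B.1}
$$
*for a large absolute constant $C$. With probability at least $1-\delta$, for every $j$, every level-$j$ list $\mathcal Q$, and all $g,g'\in\operatorname{aco}(\mathcal Q)$,*
$$
|(P_j-P)(gg')|\le r_j\|g\|+r_j^2, \tag{B.2}
$$
$$
\Big|\sqrt{P_jg^2}-\|g\|\Big|\le2r_j. \tag{B.3}
$$

*Proof.* *Step 1: one function.* Fix $j$ and condition on $S_0,\ldots,S_{j-1}$. For fixed $|\phi|\le1$, Bernstein's inequality gives
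$$
|(P_j-P)\phi|\le\|\phi\|\sqrt{2x/n}+\frac{4x}{3n}
$$
with probability at least $1-2e^{-x}$. With $x=nr_j^2/4$ and $\phi=gg'$, the right side is at most $r_j\|g\|+r_j^2/3$.

*Step 2: all functions.* For each list in the family of Lemma B.1, take a $\tau$-net of the unit $\ell_1$ ball of coefficients, with $\tau=\gamma^2/10$. Its size is at most $(3/\tau)^{11JM_j}=\exp(O(J^2M_j))$.

Replacing $g,g'$ by net points changes the left side of (B.2) by at most $4\tau$ and the right side by at most $\tau$. Since $5\tau\le r_j^2/2$, it suffices to apply Step 1 to all pairs of net points.

The union bound has failure probability at most $\delta/(J+1)$ once
$$
nr_j^2/4\ge K\mathbf 1\{j<\ell\}+O(J^2M_j)+\log(2(J+1)/\delta).
$$
By (A.1)–(A.2), we have $r_j^{-2}=O(J^4/\varepsilon)$ for $j<\ell$. For all $j$, we have $J^2M_j/r_j^2=O(J^6/\varepsilon^2)$ and $r_j^{-2}=O(J^2/\varepsilon^2)$. Thus (B.1) suffices, and a union bound over $j$ proves (B.2).

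*Step 3: compare norms.* Taking $g'=g$ gives $|P_jg^2-\|g\|^2|\le r_j\|g\|+r_j^2$. Therefore $\sqrt{P_jg^2}\le\|g\|+r_j$. Solving the other quadratic inequality gives
$$
\|g\|\le r_j/2+\sqrt{P_jg^2+5r_j^2/4}\le\sqrt{P_jg^2}+2r_j.\qquad∎
$$

## C. Correction bounds

It remains to show that the caps used in the counting argument are never reached. We track how far the difference of two adjacent corrections is from a function representing the difference of their holdouts.

**Lemma C.1 (No abort).** *On the event of Lemma B.2, Algorithm 1 does not abort.*

*Proof.* Fix $j<J$ and a level-$j$ epoch, followed until it ends or the run aborts. Write $r=r_j$ and $s=1/J$. Let $N_{\rm c}$ and $N_{\rm s}$ count its corrections and shrinks of level $j$.

*Step 1: represent the holdout difference.* Let $\mathcal C$ contain the queries used in these corrections. They belong to a level-$j$ list and to a level-$(j+1)$ list. Applying (B.2) at both levels with $g'=1$ gives
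$$
|(P_{j+1}-P_j)g|\le2r\|g\|+2r^2,\qquad g\in\operatorname{aco}(\mathcal C).
$$
Let $u$ range over the ball of radius $2r$ in the span of $\mathcal C$ in $L_2(\mathcal D)$. The finite-dimensional minimax theorem yields
$$
\min_u\max_{g\in\operatorname{aco}(\mathcal C)}
\big[(P_{j+1}-P_j)g-\langle u,g\rangle\big]
=\max_g\big[(P_{j+1}-P_j)g-2r\|g\|\big]\le2r^2.
$$
Since $\operatorname{aco}(\mathcal C)$ is symmetric, there is a function $u$ with
$$
\|u\|\le2r,\qquad
|(P_{j+1}-P_j)q-\langle u,q\rangle|\le2r^2\quad(q\in\mathcal C). \tag{C.1}
$$
Keep $u$ fixed for the epoch, and define
$$
E=G_j-G_{j+1}-u,\qquad \Psi=\|E\|^2.
$$

*Step 2: bound the initial potential.* Whenever $P_{j+1}G_{j+1}^2\le(Ar_{j+1})^2$, equations (B.3) and (A.1) give
$$
\|G_{j+1}+u\|\le(A+2)r_{j+1}+2r\le(A-12)r. \tag{C.2}
$$
At the start of the epoch, $G_j=0$. The function $G_{j+1}$ is either zero or has passed the norm test at the end of the preceding round. Hence $\Psi<A^2r^2$ initially.

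*Step 3: corrections of level $j$.* A correction occurs only when no shrink applies. Thus (B.3) gives $\|G_j\|,\|G_{j+1}\|\le(A+2)r$. For the current query $q$,
$$
v_j-v_{j+1}=-(P_{j+1}-P_j)q+P_j(G_jq)-P_{j+1}(G_{j+1}q).
$$
Apply (C.1) to the first term and (B.2) to the other two:
$$
|v_j-v_{j+1}-\langle E,q\rangle|\le(2A+8)r^2\le40J\bar r^2\le\gamma.
$$
Let $\sigma=\operatorname{sign}(v_{j+1}-v_j)$. Since $|v_j-v_{j+1}|>2\gamma$, we have $\sigma\langle E,q\rangle\le-\gamma$. The correction therefore changes $\Psi$ by
$$
2\gamma\sigma\langle E,q\rangle+\gamma^2\|q\|^2\le-\gamma^2.
$$

*Step 4: shrinks of level $j$.* Here (B.3) gives $\|G_j\|\ge(A-2)r$. The algorithm selects the largest violating level, so (C.2) holds. The change in $\Psi$ is at most
$$
-2s\|G_j\|\big[(1-s/2)\|G_j\|-\|G_{j+1}+u\|\big].
$$
Since $sA=16$, the bracket is at least $(A-10)r-(A-12)r=2r$. Also $2s\|G_j\|\ge30r$. The potential falls by at least $60r^2$.

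*Step 5: operations at other levels.* Lower-level operations and resets change neither $G_j$ nor $G_{j+1}$. A higher-level correction adds the same function to both, so it leaves $E$ unchanged.

A higher-level shrink replaces $E$ by $(1-s)E+s(-u)$. By convexity, it raises $\Psi$ by at most $s\|u\|^2\le4r^2/J$. At most $JM_{\rm s}$ such shrinks occur in the epoch.

*Step 6: sum the changes.* Because $\Psi\ge0$,
$$
\gamma^2N_{\rm c}+60r^2N_{\rm s}<(A^2+4M_{\rm s})r^2=320J^2r^2.
$$
Thus $N_{\rm c}<M_j$ and $N_{\rm s}<M_{\rm s}$. This holds for every level and epoch, so no cap is reached. ∎

**Proof of Theorem 1.** Choose $n$ as in (B.1), so that $m=(J+1)n$ satisfies (3). On the event of Lemma B.2, every round ends with an answer. At that step, adjacent estimates differ by at most $2\gamma$ and $v_J=P_Jq_t$. By (B.2) at level $J$,
$$
|a_t-Pq_t|\le2J\gamma+r_J+r_J^2\le(2J+2)\gamma\le\varepsilon.
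$$

If instead $\varepsilon>1/(1600J^2)$, apply Hoeffding's inequality to the at most $T2^K$ possible queries. Empirical means are accurate with $O((K+\log(T/\delta))/\varepsilon^2)$ samples. This is within (3), since $1/\varepsilon<1600J^2$. ∎

## D. Tracing bounds

Both lower bounds use a batched form of the interactive fingerprinting game [3, 4]. There are $N$ users and $N$ stages, and each stage has $N$ columns.

For column $c$ of stage $k$, draw $\theta_{kc}$ uniformly from $[-1,1]$. Then draw independent signs $X_{kci}$ with mean $\theta_{kc}$, one for each user $i$. Different columns are independent.

Each user has an integer score, initially zero. The user is *active* in a stage if its score at the start of that stage has absolute value at most $21N$. Put
$$
Y_{kci}=X_{kci}\mathbf 1\{i\text{ is active in stage }k\},\qquad
\bar Y_{kc}=\frac1N\sum_iY_{kci}.
$$

A randomized player holds a set $I$ of users, chosen independently of $(\theta,X)$. In stage $k$ it sees $Y_{kci}$ for all $c$ and all $i\in I$, and it outputs signs $b_{kc}$. Each active user then adds $\lfloor\sum_cb_{kc}(X_{kci}-\theta_{kc})\rfloor$ to its score. Scores therefore stay in $[-23N,23N]$. The player *wins* if
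$$
\frac1{N^2}\sum_{k,c}\big(|\bar Y_{kc}|-b_{kc}\bar Y_{kc}\big)\le\frac1{100}. \tag{D.1}
$$

**Lemma D.1 (Tracing).** *For sufficiently large $N$, a player that wins with probability at least $2/3$ has $\mathbb E|I|>N/200$.*

*Proof.* Suppose $\mathbb E|I|\le N/200$. Let $Z_i$ be the sum of user $i$'s increments before rounding. Its partial sums differ from the score by at most $N$, so $|Z_i|\le24N$. Define
$$
B=\frac1{N^2}\sum_{k,c}b_{kc}\theta_{kc},\qquad
\Theta=\frac1{N^2}\sum_{k,c}|\theta_{kc}|,\qquad
D=\frac1{N^2}\sum_{k,c}|\bar Y_{kc}-\theta_{kc}|.
$$

*Step 1: bound the correlation from above.* We use the fingerprinting identity [4, 14]. Fix a column, and condition on $I$, the player's coins, the earlier stages, and the other columns of the same stage. Let $I'$ be the set of active users in $I$, and put $\varphi(\theta)=\mathbb E[b\mid\theta]$. Differentiating the product likelihood gives
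$$
(1-\theta^2)\varphi'(\theta)=\mathbb E\Big[b\sum_{i\in I'}(X_i-\theta)\,\Big|\,\theta\Big].
$$
Integration by parts shows that the left side has mean $2\mathbb E[b\theta]$. Summing over columns,
$$
2N^2\,\mathbb EB=\mathbb E\sum_{i\in I}Z_i\le24N\,\mathbb E|I|.
$$
Hence $\mathbb EB\le0.06$.

*Step 2: show that few users become inactive.* Condition on $I$ and take $i\notin I$. Given the past, the current biases, and the player's observations and coins, the current signs $X_{kci}$ are independent with means $\theta_{kc}$. The stagewise partial sums of $Z_i$ thus form a martingale with total variance at most $N^2$.

To become inactive, the user needs a partial sum larger than $20N$ in absolute value. By Doob's maximal inequality, this has probability at most $1/400$. Therefore
$$
\mathbb ED\le N^{-1/2}+\frac1{400}+\frac1{200}.
$$

*Step 3: bound the correlation from below.* We always have $B\ge-\Theta$. When the player wins, (D.1) gives $B\ge\Theta-1/100-2D$. Since $\mathbb E|\Theta-1/2|\le1/N$,
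$$
\mathbb EB\ge\frac16-\frac1N-\frac1{100}-2\,\mathbb ED>0.1
$$
for large $N$. This contradicts Step 1. ∎

**Proof of Theorem 2.** Estimating one Bernoulli mean requires $\Omega(1/\varepsilon^2)$ samples. For the other term, take $N$ to be a sufficiently small multiple of $\min\{K/\log K,\sqrt T\}$. We may assume that $N$ is large, since otherwise the Bernoulli bound suffices.

*Step 1: hide the unsampled users.* We use one-time pads as in [3, 4]. Give user $i$ a uniformly random $\pi_i\in\mathbb Z_3^{N\times N}$. The domain consists of all pairs $(i,\pi)$ and a null record $\bot$. Let $\mathcal D$ put mass $\nu/N$ on each $(i,\pi_i)$ and the remaining mass on $\bot$, where $\nu=200\varepsilon$.

Identify $\mathbb Z_3$ with $\{-1,0,1\}$. For each column, the analyst asks
$$
q_{kc}(i,\pi)=Y_{kci}+\pi(k,c)-\pi_i(k,c)\pmod3,\qquad q_{kc}(\bot)=0.
$$
It sets $b_{kc}=1$ if the answer is positive, and $b_{kc}=-1$ otherwise.

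Let $I$ be the set of sampled users, so $\mathbb E|I|\le\nu m$. For $i\notin I$, the query reveals only a fresh uniform element of $\mathbb Z_3$. A player in the tracing game can therefore simulate the mechanism.

*Step 2: count memory and apply the lemma.* The variables $\theta,X,\pi$ belong to the seed. The state holds the $N$ scores and the signs of the current stage, which takes $O(N\log N)\le K$ bits. There are $N^2\le T$ queries.

We have $Pq_{kc}=\nu\bar Y_{kc}$. An accurate answer can have the wrong sign only if $|\bar Y_{kc}|\le\varepsilon/\nu$. Each summand in (D.1) is then at most $2\varepsilon/\nu=1/100$.

A mechanism that is accurate for every value of the seed thus wins with probability at least $2/3$. Lemma D.1 gives $m>N/(200\nu)=\Omega(N/\varepsilon)$. ∎

## E. Progressive analysts

**Proof of Theorem 3.**

*Step 1: upper bound.* Run RHC with accuracy $\varepsilon/2$. Clip its answers to $[-1,1]$ and round them to a subgrid of $\rho\mathbb Z$ with spacing in $[\varepsilon/2,\varepsilon]$. The resulting answers have magnitude at most two, so (4) gives $\|h_t\|\le2L\kappa$.

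We use the truncation argument of [7]. Resetting the state to zero $k$ rounds earlier, while keeping the same answers, changes $h_t$ by at most $2L\kappa(1-1/\kappa)^k$. This is below $\Delta$ for some $k=O(\kappa\log(2+L\kappa/\Delta))$. The state is then determined by $t$ and the last $k$ answers. Theorem 1 applies with $K=O(k\log(1/\varepsilon))$.

*Step 2: store a window contractively.* For the lower bound, we may assume that $\kappa$ is large, since the Bernoulli bound covers the other case. Put $k=\lfloor\kappa/2\rfloor$ and use the state
$$
h_t=\big((2k-i)\Delta\,\mathbf 1\{a_{t-1-i}>0\}\big)_{i=0}^{k-1},
$$
where $a_t=0$ for $t\le0$.

The transition shifts the coordinates, multiplies each by at most $1-1/(2k)\le1-1/\kappa$, drops the last one, and inserts the new bit. On $\rho\mathbb Z$, it is $(\kappa\Delta/\rho)$-Lipschitz in the answer. Thus any analyst that uses only the signs of the last $k$ answers is progressive.

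*Step 3: simulate memory with the window.* Take the analyst of Theorem 2 with $K=\lfloor(k-1)/2\rfloor$ and $N=\Theta(K/\log K)$. It uses only the signs of answers.

Before each of its queries, insert $K$ constant queries with values $\pm1$. They spell out its current state, masked by a fresh uniform string from the seed. Accurate answers preserve these signs. Every query can then be computed from the last $2K+1\le k$ signs, and the total number of queries is $(K+1)N^2\le\kappa^3$.

Until the first inaccurate answer, the inserted queries are independent uniform constants. A mechanism for the original analyst could generate them itself. The lower bound of Theorem 2 therefore transfers and gives $\Omega(\kappa/(\varepsilon\log\kappa)+1/\varepsilon^2)$. ∎

## F. Gradient descent

### F.1. Upper bound in Theorem 4

We use Kashin's representation [15], following its use for statistical queries in [16]. It states that, for an absolute constant $C_0$ and every $d$, there is a matrix $U\in\mathbb R^{d\times2d}$ with $UU^\top=I$ such that every $g$ in the unit ball can be written as
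$$
g=C_0(2d)^{-1/2}\,Uc(g),\qquad c(g)\in[-1,1]^{2d}.
$$
Take $c(g)$ to be the admissible vector of least Euclidean norm.

At iterate $w_t$, submit the $2d$ coordinates of $z\mapsto c(\nabla f(w_t,z))$ to RHC with accuracy $\varepsilon/(4C_0)$. Clip and round the answers to obtain $a\in[-1,1]^{2d}$, using $O(\log(1/\varepsilon))$ bits per coordinate and adding error at most $\varepsilon/(4C_0)$. When RHC is accurate, $\tilde g_t=C_0(2d)^{-1/2}Ua$ has error at most $\varepsilon/2$.

Return the vector $g_t$ for which $w_t-\eta g_t$ is the point of $(\eta\varepsilon/\sqrt d)\mathbb Z^d$ nearest to $w_t-\eta\tilde g_t$. Then $\|g_t-\tilde g_t\|\le\varepsilon/2$.

On every run, these lattice points have norm at most $(C_0+1)\eta T$. A volume bound shows that there are at most $(O(T/\varepsilon))^d$ of them. The current lattice point and the partial answer vector determine the next query, and they occupy $O(d\log(T/\varepsilon))$ bits. Theorem 1 with $2dT$ queries proves the upper bound. ∎

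### F.2. Lower bound in Theorem 4

Linear losses give the bound $\Omega(1/\varepsilon^2)$. For the other term, take $N$ to be a sufficiently small multiple of $\min\{d/\log d,T\}$, and again assume that it is large. We encode the analyst's state in the iterate, as in [8], but we do so in dimension $O(N\log N)$.

*Step 1: define states and labels.* Draw $(\theta,X)$ as in Appendix D. A state at time $2k-1$ is a score vector together with a sign vector from the preceding stage. A state at time $2k$ is a score vector. Times range from $1$ to $2N+1$, and the initial state $s_1$ has zero scores and a fixed sign vector.

An odd-time state has one outgoing edge, which keeps the scores. An even-time state has one edge for each $b\in\{\pm1\}^N$. That edge updates the scores using $b$ and records $b$. States at the last time have no outgoing edges.

There are $\exp(O(N\log N))$ states. By the usual random-sign construction, $\mathbb R^{d-N}$ contains this many unit vectors with pairwise inner products at most $1/10$ in absolute value. We may place the vectors for odd and even times in orthogonal subspaces. Reserve a separate set of vectors for each time, and assign it to that time's states by an independent uniform bijection. Let $u_s$ be the label of state $s$.

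*Step 2: define the loss.* Let $\mathcal D$ put mass $\nu/N$ on each user and the rest on $\bot$, where $\nu=1.5\cdot10^5\varepsilon$. For a state $s$ at time $2k-1$, let $Y_s(i)\in\{-1,0,1\}^N$ contain user $i$'s stage-$k$ values under the scores in $s$. Put $Y_s(\bot)=0$ and $\omega=1/(10\sqrt N)$.

For $(x,y)\in\mathbb R^{d-N}\times\mathbb R^N$, associate with the edge $s\to s'$ the affine function
$$
\Lambda_{s,s'}(x,y,z)=\langle\tfrac12u_s-u_{s'},x\rangle+
\begin{cases}
-\omega\langle Y_s(z),y\rangle,&s\text{ at an odd time},\\
\omega\langle b,y\rangle+\zeta_{s'},&s\text{ at an even time}.
\end{cases}
$$
The offsets $\zeta_{s'}$ are independent and uniform on $[0,\varepsilon]$.

Let $H_a(x)=\|x\|^2/(2a)$ for $\|x\|\le a$, and $H_a(x)=\|x\|-a/2$ otherwise. Define
$$
\Phi(x,y,z)=H_2(x)+H_1(y)+\max_{s\to s'}\Lambda_{s,s'}(x,y,z),
\qquad
f(w,z)=\frac\eta9\,\Phi\Big((u_{s_1},0)+\frac{3w}\eta,\ z\Big).
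$$
The function $\Phi$ is convex and $3$-Lipschitz, so $f$ is convex and $1$-Lipschitz. In the variables $(x,y)$, an accurate step is a unit gradient step on $\mathbb E_z\Phi$ with an error $(e_t,e_t')$ of norm at most $3\varepsilon$.

*Step 3: follow an accurate run.* Say that $(x,y)$ is *near* $s$ if $\|x-u_s\|\le1/20$ and $\|y\|\le1/5$. At such a point, every edge leaving $s$ has value at least $0.5-0.06-0.02$. Every other edge has value at most $0.15+0.06+0.02+\varepsilon$.

A maximizing edge therefore leaves $s$, and the choice does not depend on $z$. Calling this edge $s_t\to s_{t+1}$, we obtain
$$
x_{t+1}-u_{s_{t+1}}=\tfrac12(x_t-u_{s_t})+e_t,\qquad
y_{t+1}=e_t'+
\begin{cases}
\omega\nu\bar Y_k,&t=2k-1,\\
-\omega b_k,&t=2k.
\end{cases}
$$
Here $\bar Y_k=(\bar Y_{kc})_c$, and $b_k$ is the sign vector of the selected edge. By induction, $\|x_t-u_{s_t}\|\le6\varepsilon$ and $\|y_t\|\le0.1+3\varepsilon$. The iterate stays near its state and $\|w_t\|<1$, so the projection is inactive.

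At time $2k$, the successor labels are orthogonal to $u_{s_{2k}}$. Up to a term common to all outgoing edges, the value of the edge with signs $b$ is therefore within $7.5\varepsilon$ of
$$
\omega^2\nu\langle b,\bar Y_k\rangle=\frac{\nu}{100N}\sum_cb_c\bar Y_{kc}.
$$
The maximizing signs thus satisfy
$$
\frac1N\sum_c\big(|\bar Y_{kc}|-b_{kc}\bar Y_{kc}\big)\le\frac{1500\varepsilon}{\nu}=\frac1{100}.
$$
Every accurate run wins the tracing game.

*Step 4: simulate the oracle.* Let $I$ be the set of sampled users. While the iterate is near its state, the values and gradients seen by the oracle depend only on the iterate, the selected edge's labels, signs and offset, and $Y_s(i)$ for $i\in I$.

The successors of any state are distinct. Their labels therefore form a uniform injection into the vectors reserved for the next time, and their offsets are independent and uniform. This law does not depend on the past or on the hidden scores. A player can draw these labels and offsets itself, select the maximizing edge, and output its signs. The offsets make this edge unique almost surely, so the choice of subgradient plays no role.

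The player can also check whether the iterate is near the current label. If it is not, the player outputs arbitrary signs from then on. By Step 3, this never happens on an accurate run.

An accurate oracle thus yields a player that wins with probability at least $2/3$ and has $\mathbb E|I|\le\nu m$. Lemma D.1 gives $m=\Omega(N/\varepsilon)$, which completes the proof of Theorem 4. ∎
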